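# The Tensor Order at Which Graph Random Neural Features Identify Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Random Neural Features (GRNF) embed graphs by means of untrained invariant networks with one hidden layer. They distinguish all non-isomorphic graphs if the order of the hidden tensor is unbounded. We determine how far this order can be reduced on typical inputs. Order four suffices to tell almost every graph from all other graphs, and a single random feature is enough. At order three, almost every graph is at distance zero from a graph whose edit distance from it is asymptotically the largest possible for the same number of edges. More generally, a random graph with $n$ nodes and average degree $\Theta(n^\alpha)$ requires order exactly $2+\lceil 2/\alpha\rceil$. For each order $k\ge4$, we locate the critical edge density up to a constant factor. The same results determine where the $dK$-series of network science terminates on random graphs.

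## 1. Introduction

The cost of an invariant graph network is governed by the order $k$ of its hidden tensor, which has $n^k$ entries on a graph with $n$ nodes. Universality theorems let this order grow (Maron et al., 2019b; Keriven & Peyré, 2019). So does the theory of GRNF. Zambon, Alippi and Livi (2020) draw the parameters $\mathbf w$ of a one-hidden-layer network $\psi$ from a distribution $P$, and prove that

$$d_P(g,h)=\Big(\mathbb E_{\mathbf w\sim P}\big[(\psi(g;\mathbf w)-\psi(h;\mathbf w))^2\big]\Big)^{1/2}$$

is a metric when the support of $P$ contains all parameters of all orders. Their implementation uses orders one and two. They observe that bounding the order destroys the metric property in general.

This leaves open whether a bounded order fails on a few exceptional graphs or on most of them. A hidden unit of order $k$ is attached to only $k$ nodes, and counts of $k$-node subgraphs take too few values to identify most graphs. However, the unit also sees the degrees of its nodes. We show that the random fluctuations of these degrees are enough to identify the graph, and we find exactly which order is needed to use them.

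For the random graph $G(n,p)$ with $p\le 1/2$, the answer depends on

$$\Lambda_k=\frac{(np\log n)^{(k-2)/2}\,\log n}{n\log(1/p)}. \tag{1}$$

Our main contributions are the following.

- **Theorem 1** is a lower bound. If $\Lambda_k$ is below a small constant, then with high probability exponentially many non-isomorphic graphs agree with the input on every feature of order at most $k$. No choice of activations, distribution or embedding dimension avoids this.
- **Theorem 2** matches it. If $\Lambda_k$ is above a large constant, then with high probability order $k$ separates the input from every non-isomorphic graph, typical or not.

For $np=\Theta(n^\alpha)$, the required order is therefore $2+\lceil 2/\alpha\rceil$:

| $\alpha$ | $1$ | $[2/3,1)$ | $[1/2,2/3)$ | $[2/5,1/2)$ | $\cdots$ |
|---|---|---|---|---|---|
| order | 4 | 5 | 6 | 7 | $\cdots$ |

Section 3 describes what features of a given order can see. Sections 4 and 5 present the two bounds, and Section 6 derives their consequences for GRNF. Section 7 discusses earlier work. Detailed proofs are in the appendices.

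## 2. Notation

Let $\mathcal G$ be the set of finite simple graphs. A graph $g$ on $[n]=\{1,\dots,n\}$ has edge set $E_g$ and is represented by its $n\times n$ adjacency matrix $\mathbf A_g$. We write $g[S]$ for an induced subgraph and $V_a$ for the set of nodes of degree $a$. The *profile* of a node $u$ is the vector $\mathbf y_u$ with entries

$$y_u(a)=\text{number of neighbours of }u\text{ in }V_a,\qquad 0\le a<n.$$

Its entries sum to $\deg u$.

In $G(n,p)$, edges appear independently with probability $p=p(n)$. We put $\lambda=np$ and assume throughout that

$$n^\eta\le\lambda\le n/2\quad\text{for some fixed }\eta>0.$$

The order $k$ is fixed, $n$ is large, and logarithms are natural. "Whp" means with probability tending to one as $n\to\infty$.

The *pattern* of a tuple $\mathbf u=(u_1,\dots,u_k)$ is the partition $\mathrm{pat}(\mathbf u)$ of its positions that records which entries are equal.

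## 3. Graph neural features of bounded order

In the basis of Maron et al. (2019a), the affine equivariant and invariant layers are

$$F(\mathbf A)_{\mathbf u}=\sum_{x,y\in[n]}\theta_{\mathrm{pat}(\mathbf u,x,y)}A_{xy}+\theta'_{\mathrm{pat}(\mathbf u)},\qquad H(\mathbf T)=\sum_{\mathbf u\in[n]^k}\theta''_{\mathrm{pat}(\mathbf u)}T_{\mathbf u}+\theta''_0. \tag{2}$$

A *graph neural feature of order $k$* is a map $\psi(g;\mathbf w)=\rho_i(H(\rho_e(F(\mathbf A_g))))$, where $\rho_e$ acts entrywise. Its coefficients $\mathbf w$ range over a Euclidean space $\mathcal W_k$ that does not depend on $n$. The GRNF map is

$$\mathbf z(g)=M^{-1/2}\big(\psi(g;\mathbf w_1),\dots,\psi(g;\mathbf w_M)\big),$$

with the $\mathbf w_i$ drawn independently from a distribution $P$ on $\bigcup_k\mathcal W_k$. Zambon et al. (2020) assume:

**(A1)** Both activations are continuous, $\rho_i$ is non-constant, and $\rho_e$ is squashing, that is, non-decreasing with limits $0$ and $1$.

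**Definition 1 (Census).** The *type* of a tuple $\mathbf u\in[n]^k$ consists of its pattern, the adjacencies between its entries, and their degrees in $g$. The *census* $\mathbf c_k(g)$ lists the number of tuples of each type.

**Lemma 1.** *Let $g,h\in\mathcal G$.*

1. *If $\mathbf c_k(g)=\mathbf c_k(h)$, then all features of order at most $k$ agree on $g$ and $h$, whatever the activations.*
2. *If $\mathbf c_k(g)\ne\mathbf c_k(h)$ and (A1) holds, then the parameters in $\mathcal W_k$ that separate $g$ and $h$ form a non-empty open set. If both activations are the sigmoid, its complement has Lebesgue measure zero.*
3. *With sigmoid activations, for each $n$ there is a finitely supported distribution $P_n$ on $\mathcal W_k$, with coefficients of polynomial size, such that $d_{P_n}(g,h)=\Omega(n^{-3k/2})$ for all $n$-node graphs with $\mathbf c_k(g)\neq\mathbf c_k(h)$.*

The proof is in Appendix B.1. The lemma justifies the following terminology.

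**Definition 2 (Identifying order).** Order $k$ *identifies* $g$ if every $h\in\mathcal G$ with $\mathbf c_k(h)=\mathbf c_k(g)$ is isomorphic to $g$. The least such $k$ is denoted by $k^*(g)$.

## 4. A lower bound on the tensor order

**Theorem 1.** *For every $k\ge3$ there is $c_k>0$ with the following property. If $\Lambda_k\le c_k$ and $g\sim G(n,p)$, then whp at least $p^{-n/300}$ pairwise non-isomorphic graphs have census $\mathbf c_k(g)$.*

Since $\Lambda_3\to0$ at every density, orders one, two and three always fail.

Comparing the number of graphs with the number of censuses would lose logarithmic factors. We instead rewire only the edges inside one large degree class, keeping all degrees fixed. There are $\exp(\Omega(n\log(1/p)))$ ways to do this. A census entry can change only if two of its degree labels belong to that class. This leaves $O((\lambda\log n)^{(k-2)/2})$ entries of $O(\log n)$ bits each, and the comparison of these quantities gives (1). Appendix B.2 has the details.

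Slightly further below the threshold, the features also confuse graphs that are far apart. Define the overlap of two graphs on $[n]$ by $\mathrm{ov}(g,h)=\max_{\pi\in S_n}|E_g\cap\pi(E_h)|$.

**Proposition 1.** *Fix $k\ge3$ and $\varepsilon\in(0,1)$, and suppose that $\Lambda_k\log^2n\to0$. For $g\sim G(n,p)$, whp there is a graph $h$ with $\mathbf c_k(h)=\mathbf c_k(g)$ and*

$$\mathrm{ov}(g,h)\le(p+\varepsilon)\,p\binom n2 .$$

Averaging over $\pi$ shows that any graph with as many edges as $g$ has overlap at least $|E_g|^2/\binom n2=(1+o(1))p^2\binom n2$ with it. Among such graphs, $h$ is therefore asymptotically the farthest from $g$ in edit distance. Yet $d_P(g,h)=0$ for every $P$ supported on orders at most $k$. The proof is in Appendix B.3.

## 5. A matching upper bound

**Theorem 2.** *For every $k\ge4$ there is $C_k$ such that, if $\Lambda_k\ge C_k$, then whp order $k$ identifies $g\sim G(n,p)$.*

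Put $j=k-3$. The proof uses only two kinds of statistics:

$$\sum_{u\in V_a}\mathbf y_u^{\otimes l}\quad(l\le j+2),\qquad\qquad \sum_{u\in V_a,\ v\in V_{a'}}A_{uv}\;\mathbf y_u^{\otimes j}\otimes\mathbf y_v. \tag{3}$$

An entry of the first tensor counts degree-labelled stars with $l$ leaves. An entry of the second counts edges with $j$ leaves at one end and one leaf at the other. Nodes may repeat in these counts. At most $k$ nodes are involved, so $\mathbf c_k(g)$ determines (3).

We recover the profiles from the first kind of statistic, and then the edges from the second. A degree class can be too large for its profiles to be linearly independent, so we first cut it into pieces. A *slice* is a set

$$T(a;b_1,\dots,b_l)=\{u\in V_a:\ y_u(b_1)\cdots y_u(b_l)>0\},\qquad 1\le l\le j.$$

A family of integer vectors is *primitive* if it is linearly independent and every integer vector in its real span is an integer combination of its members.

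**Lemma 2.** *Let $g$ be a graph with $y_u(a)\le r$ for all $u$ and $a$. Order $k$ identifies $g$ if the following conditions hold.*

- **(R1)** *The profiles are pairwise distinct.*
- **(R2)** *Every node lies in a slice whose profiles form a primitive family.*
- **(R3)** *For all $a,a'$, every non-zero $\Delta\in\{0,\pm1\}^{V_a\times V_{a'}}$ with at most $2r$ non-zero entries in each row and column satisfies $\sum_{u,v}\Delta_{uv}\,\mathbf y_u^{\otimes j}\otimes\mathbf y_v\ne0$.*

Lemma 2 is proved in Appendix B.4. Appendix B.5 verifies its conditions for $G(n,p)$, as follows.

Rare, large degrees $b_i$ give slices of size $O(\sqrt\lambda)$. This is less than the number of useful profile coordinates, which is $\Theta(\sqrt{\lambda\log n})$. Those coordinates are dependent, because changing one edge changes two degrees. We make them conditionally independent by exchanging neighbours between pairs of nodes, which preserves all degrees.

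Condition (R3) is where the threshold arises. Near it, the linear system for $\Delta$ has fewer equations than unknowns. We exclude its sparse solutions by a union bound organized by the rank of $\Delta$.

## 6. Tensor order and embedding dimension

**Corollary 1.** *Let $g\sim G(n,p)$, and define*

$$p_4=\frac{\log\log n}{\log^2n},\qquad p_k=\frac{n^{-(k-4)/(k-2)}}{\log n}\quad(k\ge5).$$

1. *For each $k\ge4$ there are constants $0<c<C$ such that whp $k^*(g)>k$ if $p\le c\,p_k$, and whp $k^*(g)\le k$ if $p\ge C\,p_k$.*
2. *If $np=\Theta(n^\alpha)$ with $0<\alpha\le1$, then whp $k^*(g)=2+\lceil2/\alpha\rceil$. The conclusion of Proposition 1 holds at every smaller order.*

*In particular, $k^*(g)=4$ for almost every graph.*

*Proof.* The quantity $\Lambda_k$ increases with $p$. At $p=xp_k$ it tends to $x/2$ if $k=4$, and to $x^{(k-2)/2}(k-2)/(k-4)$ if $k\ge5$. This gives the first part. For the second, $\Lambda_k=\Omega(\log n)$ if $\alpha(k-2)\ge2$, and $\Lambda_k\le n^{-\Omega(1)}$ otherwise. The last statement is the case $p=1/2$. ∎

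The identifying order also determines how many random features are needed.

**Corollary 2.** *Let both activations be the sigmoid, and suppose that under $P$ the coefficients have a density given the order. Fix $g\in\mathcal G$, and let $P_*$ be the probability of drawing an order at least $k^*(g)$. Then*

$$\mathbb P\big(\mathbf z(g)\ne\mathbf z(h)\text{ for all }h\not\cong g\big)=1-(1-P_*)^M.$$

*Proof.* If all sampled orders are below $k^*(g)$, Lemma 1 gives a collision. Otherwise one feature has order at least $k^*(g)$. By Lemma 1, it almost surely separates $g$ from each of the countably many other isomorphism classes. ∎

Thus one Gaussian feature of order four identifies almost every graph. This statement assumes exact arithmetic. Part 3 of Lemma 1 shows that polynomially many features, each rounded to $O(\log n)$ bits, achieve the same identifying order.

## 7. Related work

**Invariant networks.** Zambon et al. (2020) obtain separation from the theorem of Keriven and Peyré (2019), which gives no bound on the order. The latter authors list the power of bounded orders as an open question. The sufficient orders of Maron et al. (2019b) and Ravanbakhsh (2020) grow with $n$. The use of analyticity to pass from one separating parameter to almost all parameters follows Amir et al. (2023).

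Colour refinement identifies almost all graphs (Babai et al., 1980), and it succeeds at all densities considered here (Czajka & Pandurangan, 2008). Multilayer message-passing networks can simulate it (Xu et al., 2019). Those results do not apply to GRNF, which pools over the whole graph after its only hidden layer. In fact, Theorem 1 shows that no fixed tensor order replaces depth at all polynomial densities.

**The $dK$-series.** Our census is equivalent to the size-$k$ term of the $dK$-series of Mahadevan et al. (2006). Orsini et al. (2015) study its convergence empirically, and note that it determines the graph when the subgraph size reaches $n$. Corollary 1 replaces $n$ by an exact constant for random graphs. We know of no earlier result showing that a bounded size suffices for almost all graphs.

**Reconstruction.** Müller (1976) reconstructed almost every graph from its unlabelled subgraphs on $(1/2+\varepsilon)n$ nodes. Shotgun assembly uses whole rooted neighbourhoods, whose size grows with $\lambda$ (Mossel & Ross, 2019; Gaudio & Mossel, 2020; Huang & Tikhomirov, 2021; Johnston et al., 2022; Chen, 2026). Counting lower bounds are familiar there. So is the use of profiles as node names, which goes back to Czajka and Pandurangan (2008). In our problem the profiles are not given and must be recovered from moments. Pikhurko and Verbitsky (2010) use a switch inside a degree class to show that profiles alone do not determine a random graph. Theorem 1 rewires the whole class.

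**Tools.** The neighbour exchange is the trade used to sample binary matrices with fixed margins (Verhelst, 2008; Strona et al., 2014). Inequality (8) below is the argument of Odlyzko (1988). Linear independence of random tensor powers was studied by Abbe et al. (2015) and Baldi and Vershynin (2019), and splitting coordinates into independent blocks is a standard device (Bhaskara et al., 2014). We prove the elementary version that we need.

## 8. Conclusions and future work

On random graphs of polynomial average degree, the unbounded order in the theory of GRNF can be replaced by $2+\lceil2/\alpha\rceil$, and by nothing smaller. One order below this value, the distance $d_P$ vanishes between graphs that are almost as far apart as possible.

The results are asymptotic, and the constants have not been optimized. We do not know whether the transition occurs at a single limiting value of $\Lambda_k$. Our proof gives uniqueness, but no efficient reconstruction algorithm at the threshold. The case of subpolynomial average degree also remains open.

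## A. Degrees and profiles of a random graph

We use Chernoff's bounds and two standard consequences of Stirling's formula (Bollobás, 2001, Chapter 1). Let $X\sim\mathrm{Bin}(N,p)$ with $n/2\le N\le n$. For an absolute constant $C_0\ge1$ and all $x$,

$$\mathbb P(X=x)\le C_0/\sqrt\lambda. \tag{4}$$

Uniformly for $|x-Np|=O(\sqrt{\lambda\log n})$, a range that is $o(\lambda^{2/3})$,

$$\mathbb P(X=x)=\frac{1+o(1)}{\sqrt{2\pi Np(1-p)}}\exp\Big(-\frac{(x-Np)^2}{2Np(1-p)}\Big). \tag{5}$$

Let $q_a=\mathbb P(\deg u=a)$, and define

$$I=\big\{a\in\mathbb Z:|a-\lambda|\le3\sqrt{\lambda\log n}\big\},\qquad J=\Big\{a\in\mathbb Z:\tfrac1{20}\le\tfrac{a-\lambda}{\sqrt{\lambda\log\lambda}}\le\tfrac1{10}\Big\},$$

$$R=\lceil6C_0n/\sqrt\lambda\,\rceil,\qquad r=\lceil6C_0\sqrt\lambda\,\rceil.$$

Given $g[S]$, the degrees of the nodes in $S$ are independent shifted binomials. Hence, for $S$ of bounded size and any $a_u\in I$, (5) gives

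$$\mathbb P\big(\deg u=a_u\text{ for all }u\in S\ \big|\ g[S]\big)\le2\prod_{u\in S}q_{a_u}. \tag{6}$$

For distinct nodes $u,v$ and any function $f$, conditioning on $A_{uv}$ gives

$$\mathrm{Cov}\big(f(\deg u),f(\deg v)\big)=p(1-p)\big(\mathbb E[f(X+1)-f(X)]\big)^2,\qquad X\sim\mathrm{Bin}(n-2,p). \tag{7}$$

### A.1. Typical graphs

**Lemma 3.** *Whp $g\sim G(n,p)$ has the following properties, in which case we call it* typical.

- **(a)** *All degrees lie in $I$. Moreover, $|V_a|\le R$ and $y_u(a)\le r$ for all $u,a$.*
- **(b)** $n/(3\sqrt\lambda)\le|V_{\lfloor\lambda\rfloor}|\le n/\sqrt\lambda$.
- **(c)** *At most $n/2$ nodes have degree in $J$. For all $u\ne v$ and $a\in J$, at least $\lambda^{1/3}$ nodes of $V_a\setminus\{u,v\}$ are adjacent to $u$ and not to $v$.*

*Proof.* **1)** Chernoff's bound places all degrees in $I$. By (4),

$$\mathbb P(|V_a|\ge R)\le\binom nR\Big(\frac{C_0}{\sqrt\lambda}\Big)^R\le2^{-R},\qquad \mathbb P(y_u(a)\ge r)\le\binom nr\Big(\frac{pC_0}{\sqrt\lambda}\Big)^r\le2^{-r}.$$

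A union bound proves (a).

**2)** For $a=\lfloor\lambda\rfloor$, (5) places $\mathbb E|V_a|$ between $0.39\,n/\sqrt\lambda$ and $0.57\,n/\sqrt\lambda$. By (5) and (7), the indicators of $u\in V_a$ and $v\in V_a$ have covariance $o(q_a^2)$. Chebyshev's inequality proves (b).

**3)** By Chebyshev's inequality, a given degree lies in $J$ with probability $O(1/\log\lambda)$. Markov's inequality gives the first claim of (c).

Fix three disjoint sets of $\lfloor n/3\rfloor$ nodes. By the same argument, whp each such set $S$ has at least $n/4$ nodes whose degree in $g[S]$ is within $\frac1{10}\sqrt{\lambda\log\lambda}$ of $\lambda/3$. Given $u,v,a$, choose a set $S$ avoiding $u$ and $v$, and condition on a graph $g[S]$ with this property.

For these $n/4$ or more nodes $w$, the events "$w$ is adjacent to $u$, is not adjacent to $v$, and has degree $a$" are independent. Apply (5) with $N=n-|S|-2$ and $|x-Np|\le\frac15\sqrt{\lambda\log\lambda}+O(1)$. The exponent has absolute value at most $(0.06+o(1))\log\lambda$, so each event has probability at least $p\lambda^{-0.6}$. The expected number that occur is at least $\lambda^{0.4}/4$. Fewer than $\lambda^{1/3}$ occur with probability $\exp(-\Omega(\lambda^{0.4}))$, and a union bound completes the proof. ∎

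In the rest of this appendix, $k\ge4$, $j=k-3$ and $\Lambda_k\ge1$. These assumptions imply $\lambda^{(j+1)/2}\ge n^{1-o(1)}$, and hence $\lambda\ge n^{1/k}$.

### A.2. Small slices

**Lemma 4.** *Let $t=4k^3$. Whp every node lies in a slice $T(a;b_1,\dots,b_l)$ of size at most $tr$ with $b_1,\dots,b_l\notin J$.*

*Proof.* Put $\epsilon=1/(4k^2)$ and $\beta=n^\epsilon\lambda^{-3/2}$. Then $\epsilon t=k$, $\sqrt\lambda\ge n^{2k\epsilon}$ and $\lambda\beta\le n^{-\epsilon}$. By Lemma 3, only degrees in $I$ need to be considered.

**1)** Let $a_0$ be the least integer $a\ge\lambda$ with $q_a\le\beta$. Call a degree, or a node of that degree, *high* if the degree is at least $a_0$. Since $q_a$ is non-increasing for $a\ge\lambda$, all high degrees have $q_a\le\beta$.

By (5), $q_a\ge\lambda^{-0.6}>\beta$ for $\lambda\le a\le\max J$, whereas $q_a\le n^{-2+o(1)}<\beta$ at $a=\lfloor\lambda+2\sqrt{\lambda\log n}\rfloor$. Therefore

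$$\max J<a_0\le\lambda+2\sqrt{\lambda\log n}.$$

Since $q_{a_0-1}>\beta$, (5) also gives $q_a=\Theta(\beta)$ for $0\le a-a_0\le\sqrt{\lambda/\log n}$. Thus a node is high with probability $\tau=\Omega(\beta\sqrt{\lambda/\log n})$, and $\lambda\tau=\Omega(n^\epsilon/\sqrt{\log n})$.

**2)** By (7), the indicators that two nodes are high have covariance $O(\beta^2)=o(\tau^2)$. So whp at least $n\tau/2$ nodes are high. In that case, for every $u$, the graph $g-u$ has at least $n\tau/2-1$ nodes of degree at least $a_0-1$.

Condition on a graph $g-u$ with this property. The number of those nodes adjacent to $u$ is binomial with mean $\Omega(\lambda\tau)$, and each such neighbour is high in $g$. By Chernoff's bound and a union bound, whp every node has at least $kt$ high neighbours.

For high $b\in I$, (6) gives $\mathbb P(y_u(b)\ge t)\le2(\lambda\beta)^t\le2n^{-k}$. Hence whp every node has neighbours of at least $k$ different high degrees. At least $j$ of these differ from its own degree.

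**3)** Suppose that $n\beta\le n^{-\epsilon}$. For high $b\in I$, (6) gives $\mathbb P(|V_b|\ge t)\le2n^{-k}$. So whp

$$|T(a;b)|\le\sum_{w\in V_b}y_w(a)\le tr$$

for all $a$ and all high $b$. By step 2, these slices cover all nodes.

**4)** Otherwise $B=n^{1+\epsilon}\beta\ge\max(1,n\beta)$. Fix distinct $a,b_1,\dots,b_j\in I$ with all $b_i$ high, and let $T$ be their slice.

Given $t$ distinct nodes of $T$, choose for each of them a neighbour of each degree $b_i$. Since the degrees are distinct, this gives $tj$ distinct edges and at most $tj$ further nodes. There are $O(1)$ patterns of coincidence among the further nodes. By (6),

$$\mathbb E\big[|T|(|T|-1)\cdots(|T|-t+1)\big]=O\Big(\big(nq_a(Bp)^j\big)^t\Big).$$

Here $Bp=n^{2\epsilon}/\sqrt\lambda$, so (4) gives

$$nq_a(Bp)^j\le C_0\,n^{1+2j\epsilon}\lambda^{-(j+1)/2}\le n^{2j\epsilon+o(1)}.$$

If $|T|>tr$, the falling factorial is at least $r^t\ge n^{2k\epsilon t}$. Markov's inequality yields $\mathbb P(|T|>tr)\le n^{-6k+o(1)}$. There are at most $n^{j+1}$ such slices, and by step 2 they cover all nodes. ∎

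### A.3. Conditional independence of profiles

Define

$$m=2\Big\lfloor\frac{|J|-2}{4(j+1)}\Big\rfloor=\Theta(\sqrt{\lambda\log n}),\qquad s=(j+1)m,\qquad\zeta=\lambda^{-1/13}.$$

The implied constants depend only on $k$.

**Lemma 5.** *Fix $a,a'\in I$, possibly equal. There are distinct $b_1,\dots,b_s\in J$ and disjoint sets of graphs, called* cells*, that cover all typical graphs and have the following properties.*

1. *Every node has constant degree on a cell. The entries $y_u(b)$ with $u\in V_a\cup V_{a'}$ and $b\notin J$ are also constant on it.*
2. *Conditionally on a cell, the entries $y_u(b_i)$ with $u\in V_a\cup V_{a'}$ and $i\le s$ are independent. Each takes any given value with probability at most $\zeta$, and any given residue modulo any prime with probability at most $2/3$.*

*Proof.* **1)** Choose $2s$ distinct degrees $b_i,b_i'\in J\setminus\{a,a'\}$. Fix the labelled degree sequence of a typical graph. It determines $U=V_a\cup V_{a'}$ and the sets $W_i=V_{b_i}\cup V_{b_i'}$. We have $|U|\le2R=o(n)$ and $|\bigcup_iW_i|\le n/2$. So we can fix distinct partners $u^*$, for $u\in U$, outside $U\cup\bigcup_iW_i$, depending only on the degree sequence.

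**2)** Let $Q_{u,i}$ be the set of nodes in $W_i$ adjacent to exactly one of $u$ and $u^*$. A *trade* at $(u,i)$ redistributes these nodes between $u$ and $u^*$, keeping the number attached to each.

Trades are reversible, and they preserve all degrees and all sets $Q_{u,i}$. Trades at different $(u,i)$ involve disjoint sets of node pairs. Define the cells to be the orbits of typical graphs under trades. Property 1 follows, because the only edges at $U$ that change lead to nodes with degree in $J$.

All graphs in a cell have the same number of edges, so they are equally likely. The subsets of the $Q_{u,i}$ attached to $u$ are therefore independent and uniform, with prescribed sizes. Thus the $y_u(b_i)$ are independent, and each is a constant plus a hypergeometric variable.

**3)** Classify the nodes of $Q_{u,i}$ by degree and by attachment. This gives a $2\times2$ table whose margins are constant on the cell. In a typical member of the cell, all four entries are at least $\lambda^{1/3}$ and their total $N$ is at most $4r$. The two row sums have product at least $\lambda^{1/3}N$, and so do the two column sums. The hypergeometric variance $v$ is the product of the four margins divided by $N^2(N-1)$. Hence

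$$v\ge\lambda^{2/3}/(4r)=\Omega(\lambda^{1/6}).$$

**4)** A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin & Mikhailov, 1982). Its characteristic function therefore has modulus at most $\exp(-2v\xi^2/\pi^2)$ for $|\xi|\le\pi$. Fourier inversion bounds each point probability by $v^{-1/2}\le\zeta$.

The law is unimodal, so its total variation distance from its translate by one is at most $\zeta$. Two consecutive residue classes thus have probabilities that differ by at most $\zeta$ and sum to at most one. Each is at most $(1+\zeta)/2\le2/3$. ∎

## B. Proofs

### B.1. Proof of Lemma 1

**1)** Restricting to tuples with repeated entries shows that $\mathbf c_k$ determines $\mathbf c_l$ for $l\le k$. In particular, it determines the numbers of nodes and edges.

Let $U$ be the set of entries of $\mathbf u$. In $F(\mathbf A_g)_{\mathbf u}$, each coefficient $\theta_\gamma$ multiplies zero or one of

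$$A_{uv},\qquad \deg u-\sum_{v\in U}A_{uv},\qquad 2|E_g|-2\sum_{u\in U}\deg u+\sum_{u,v\in U}A_{uv},$$

where the free nodes $u,v$ occupy specified positions of $\mathbf u$. These quantities depend only on $|E_g|$ and the type of $\mathbf u$. Summing over tuples proves part 1.

**2)** Suppose that the censuses differ on types with pattern $\gamma$. Encode each such type by the vector $\mathbf x$ of adjacency bits and degrees of its distinct nodes. Let $\nu_{\mathbf x}$ be the difference of its counts in $g$ and $h$.

The first two expressions in step 1 let $F$ realize any affine function $\langle\boldsymbol\theta,\mathbf x\rangle+b$ on tuples with pattern $\gamma$. Choose $\boldsymbol\theta$ so that the numbers $t_{\mathbf x}=\langle\boldsymbol\theta,\mathbf x\rangle$ with $\nu_{\mathbf x}\ne0$ are distinct. Let $H$ sum over the tuples with pattern $\gamma$. Its outputs on the two graphs differ by $\sum_{\mathbf x}\nu_{\mathbf x}\rho_e(t_{\mathbf x}+b)$.

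Suppose that this vanishes for all $b$, and let $\mu$ be the probability measure with distribution function $\rho_e$. Taking characteristic functions gives

$$\hat\mu(\xi)\sum_{\mathbf x}\nu_{\mathbf x}e^{-i\xi t_{\mathbf x}}=0.$$

Since $\hat\mu\ne0$ near zero, this contradicts the linear independence of exponentials. So the outputs differ for some $b$. Rescale and shift $H$ to send them to two points where $\rho_i$ differs.

The separating set is open by continuity. With sigmoids, $\psi(g;\cdot)-\psi(h;\cdot)$ is a non-zero real-analytic function, so its zero set has measure zero. This proves part 2.

**3)** On $n$-node graphs, let $t_{\mathbf x}$ be the mixed-radix code of $\mathbf x$. It is an integer in $[0,K)$, where $K=2^{k^2}n^k$. Write $\sigma$ for the sigmoid and put $L=2\log(4n^k)$. For each pattern $\gamma$ and integer $0\le t<K$, take the feature

$$\sigma\Big(n^{-k}\sum_{\mathrm{pat}(\mathbf u)=\gamma}\sigma\big(L(t_{\mathbf x(\mathbf u)}-t+\tfrac12)\big)\Big).$$

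The inner sum is within $1/4$ of the number of these tuples with code at least $t$. If the censuses differ, that number differs for some $(\gamma,t)$. Since $\sigma'\ge1/6$ on $[0,1]$, the feature then differs by at least $n^{-k}/12$. The uniform distribution on these $O(n^k)$ features proves part 3. ∎

### B.2. Proof of Theorem 1

Put $a=\lfloor\lambda\rfloor$ and $D=V_a$. The *fibre* of $g$ consists of the graphs that have the same degree as $g$ at every node and agree with $g$ on all pairs not contained in $D$. Fibres partition the graphs on $[n]$, and $g$ is uniform conditionally on its fibre.

**1)** Fix a set $S$ with $n/(3\sqrt\lambda)\le|S|\le n/\sqrt\lambda$. Call a graph on $S$ *poor* if fewer than $p^{-n/80}$ graphs on $S$ share its labelled degree sequence. There are at most $n^{|S|}p^{-n/80}=e^{o(n)}p^{-n/80}$ poor graphs.

The expected number of edges of $g[S]$ is at least $n/19$, so it has fewer than $n/40$ edges with probability $e^{-\Omega(n)}$. Each graph on $S$ with at least $n/40$ edges has probability at most $p^{n/40}$. Therefore

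$$\mathbb P(g[S]\text{ is poor})\le e^{-\Omega(n)}+e^{o(n)}p^{n/80}=e^{-\Omega(n)}.$$

There are $e^{o(n)}$ choices of $S$. By a union bound and Lemma 3, whp the fibre of $g$ has at least $p^{-n/80}$ members, all degrees lie in $I$, and $|D|\le n/\sqrt\lambda$. Condition on a fibre with these properties.

**2)** The type of a tuple can vary over the fibre only if the tuple contains two distinct nodes of $D$. There are $O(|I|^{k-2})$ types with two such entries and all degrees in $I$. Each has a count between $0$ and $n^k$. The logarithm of the number of censuses in the fibre is thus

$$O(|I|^{k-2}\log n)=O\big(\Lambda_k\,n\log(1/p)\big).$$

For $c_k$ small enough, there are at most $p^{-n/400}$ of them.

**3)** The conditional probability that fewer than $p^{-n/200}$ members of the fibre share the census of $g$ is at most

$$p^{-n/400}\,p^{-n/200}\,p^{n/80}=p^{n/200}.$$

An isomorphism between members of the fibre maps $D$ to itself, and a member is determined by its restriction to $D$. So an isomorphism class contains at most $|D|!=e^{o(n)}$ members. Whp at least $e^{-o(n)}p^{-n/200}\ge p^{-n/300}$ classes share the census of $g$. ∎

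### B.3. Proof of Proposition 1

**1)** Let $K$ be the number of censuses of $n$-node graphs with all degrees in $I$. Then

$$\log K=O(|I|^k\log n)=O(n\lambda\,\Lambda_k\log^2n)=o(n\lambda).$$

Call a census *heavy* if its probability under $G(n,p)$ is at least $1/(nK)$. By Lemma 3(a), whp $\mathbf c_k(g)$ is heavy.

**2)** Given $g$, draw $h$ from $G(n,p)$ conditioned on having the same census. For a pair $(g_0,h_0)$ with a common heavy census,

$$\mathbb P(g=g_0,\ h=h_0)\le nK\,\mathbb P(g_0)\,\mathbb P(h_0),$$

where the probabilities on the right refer to $G(n,p)$.

**3)** For two independent samples and a fixed permutation, the number of common edges is $\mathrm{Bin}(\binom n2,p^2)$. By Bernstein's inequality, it exceeds $(p+\varepsilon)p\binom n2$ with probability at most $\exp(-\varepsilon^2p\binom n2/2)$. Hence

$$\mathbb P\Big(\mathrm{ov}(g,h)>(p+\varepsilon)p\tbinom n2\Big)\le o(1)+nK\,n!\,e^{-\Omega(n\lambda)}=o(1).\qquad∎$$

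### B.4. Proof of Lemma 2

Let $\mathbf c_k(h)=\mathbf c_k(g)$, and use primes for quantities of $h$. Both graphs have $n$ nodes and the same statistics (3).

**1)** Take a slice $T=T(a;b_1,\dots,b_l)$ with primitive profiles, and let $T'$ be the slice of $h$ with the same parameters. Give their nodes the positive weights $\omega_u=\prod_iy_u(b_i)$ and $\omega'_v=\prod_iy'_v(b_i)$. Since $l+2\le j+2$, (3) gives

$$\sum_{u\in T}\omega_u\mathbf y_u=\sum_{v\in T'}\omega'_v\mathbf y'_v,\qquad \sum_{u\in T}\omega_u\mathbf y_u\mathbf y_u^\top=\sum_{v\in T'}\omega'_v\mathbf y'_v(\mathbf y'_v)^\top.$$

The range of a positive combination of matrices $\mathbf y\mathbf y^\top$ is the span of the vectors $\mathbf y$. So each $\mathbf y'_v$ with $v\in T'$ lies in the span of the profiles of $T$. By primitivity, $\mathbf y'_v=\sum_{u\in T}c_{vu}\mathbf y_u$ with integer coefficients.

**2)** Substitute these expressions and use linear independence. For distinct $u,\tilde u\in T$,

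$$\sum_v\omega'_vc_{vu}=\omega_u=\sum_v\omega'_vc_{vu}^2,\qquad\sum_v\omega'_vc_{vu}c_{v\tilde u}=0.$$

Every integer satisfies $c^2\ge c$, so the first identity forces $c_{vu}\in\{0,1\}$. The second then shows that each $v$ has at most one non-zero coefficient. Since $\omega_u>0$, every $u\in T$ has some $v$ with $\mathbf y'_v=\mathbf y_u$.

**3)** By (R1) and (R2), all $n$ distinct profiles of $g$ occur in $h$. Relabel $h$ so that $\mathbf y'_u=\mathbf y_u$ for all $u$. The degree classes now coincide.

Let $\Delta$ be the $V_a\times V_{a'}$ block of $\mathbf A_g-\mathbf A_h$. Each of its rows and columns has at most $2r$ non-zero entries, and (3) gives $\sum\Delta_{uv}\mathbf y_u^{\otimes j}\otimes\mathbf y_v=0$. By (R3), $\Delta=0$. This holds for all $a,a'$, so $h=g$. ∎

### B.5. Proof of Theorem 2

Suppose that a random vector $\mathbf x$ over a field has independent coordinates, each with point probabilities at most $\delta$. For any subspace $L$,

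$$\mathbb P(\mathbf x\in L)\le\delta^{\operatorname{codim}L}. \tag{8}$$

Indeed, on $L$ some $\dim L$ coordinates determine all the others. We also need a version for tensors.

**Lemma 6.** *Let $m$ be even. Let $\mathbf x^1,\dots,\mathbf x^j\in\mathbb R^m$ have jointly independent coordinates with point probabilities at most $\zeta$. If $L$ is a subspace of $(\mathbb R^m)^{\otimes j}$ with $\dim L<(m/2)^j$, then*

$$\mathbb P(\mathbf x^1\otimes\cdots\otimes\mathbf x^j\in L)\le j\,\zeta^{m/2}.$$

*Proof.* The case $j=1$ is (8). For $j>1$, put $L_{\mathbf x}=\{\mathbf t:\mathbf x\otimes\mathbf t\in L\}$, and call $\mathbf x$ *bad* if $\dim L_{\mathbf x}\ge(m/2)^{j-1}$.

For linearly independent vectors $\mathbf x$, the subspaces $\mathbf x\otimes L_{\mathbf x}$ of $L$ form a direct sum. The bad vectors therefore span a space of dimension less than $m/2$. By (8), $\mathbf x^1$ is bad with probability at most $\zeta^{m/2}$. If it is not bad, apply the induction hypothesis to $L_{\mathbf x^1}$. ∎

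We now prove the theorem, taking $C_k\ge1$. Fix $a,a'\in I$ and condition on a cell from Lemma 5. We bound the conditional probabilities of failure, uniformly over cells.

**1) Distinct profiles.** Some two nodes of $V_a$ have equal profiles with probability at most $n^2\zeta^s$. Nodes of different degrees always have different profiles.

**2) Primitive slices.** Consider a non-empty slice $T\subseteq V_a$ of size at most $4k^3r$, defined by neighbour degrees outside $J$. It is constant on the cell, and $|T|\le m/2$ for large $n$. Let $Y_1$ and $Y_2$ be the $|T|\times m$ matrices $(y_u(b_i))$ with $1\le i\le m$ and $m<i\le2m$, respectively. They are independent.

Apply (8) to successive rows. Over $\mathbb Q$, or over any fixed prime field, each of these matrices has dependent rows with probability at most $|T|(2/3)^{m/2}$.

Condition on $Y_1$ having full row rank over $\mathbb Q$, and choose a non-zero maximal minor. Its absolute value is at most $n^{2|T|}$, so it has at most $2|T|\log_2n$ prime divisors. Modulo every other prime, the rows of $Y_1$ are independent. For the prime divisors, use $Y_2$ and a union bound. Except with probability $n^3(2/3)^{m/2}$, the profiles of $T$ are thus independent over $\mathbb Q$ and modulo every prime.

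Such a family is primitive. An integer vector in its span has rational coefficients. If their least common denominator had a prime factor, clearing denominators would give a dependence modulo that prime. There are at most $jn^j$ slices to consider, so the total failure probability is $e^{-\Omega(m)}$.

**3) A fixed matrix in (R3).** Split $(y_u(b_1),\dots,y_u(b_s))$ into $j+1$ blocks $\mathbf x_u^1,\dots,\mathbf x_u^{j+1}$ of length $m$. Let $\Phi$ have the columns

$$\boldsymbol\phi_u=\mathbf x_u^1\otimes\cdots\otimes\mathbf x_u^j,\qquad u\in V_a,$$

and let $X$ have the rows $\mathbf x_v^{j+1}$, $v\in V_{a'}$. The matrices $\Phi$ and $X$ use different blocks, so they are independent even when $a=a'$. Any $\Delta$ violating (R3) satisfies $\Phi\Delta X=0$.

Fix $\Delta$ of rank $\ell\ge1$, and put $K=(m/2)^j-1$. Its column space has a basis $\mathbf e_1,\dots,\mathbf e_\ell$ whose restriction to some nodes $u_1,\dots,u_\ell$ is the identity matrix. Condition on $\boldsymbol\phi_u$ for all other nodes. Then $\Phi\mathbf e_i=\boldsymbol\phi_{u_i}+\mathbf f_i$, where the $\mathbf f_i$ are fixed.

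Expose these vectors in order, and let $L_i$ be the span of the first $i$. Say that step $i$ *stalls* if $\dim L_{i-1}<K$ and $\Phi\mathbf e_i\in L_{i-1}$. A stall places $\boldsymbol\phi_{u_i}$ in $L_{i-1}+\mathbb R\mathbf f_i$, which has dimension at most $K$. By Lemma 6, its conditional probability is at most $j\zeta^{m/2}$.

If $\operatorname{rank}(\Phi\Delta)<\min(\ell/2,K)$, then more than $\ell/2$ steps stall. This has probability at most

$$2^\ell\big(j\zeta^{m/2}\big)^{\ell/2}\le\zeta^{m\ell/5}.$$

Otherwise, condition on $\Phi$. By (8), all $m$ independent columns of $X$ lie in $\ker(\Phi\Delta)$ with probability at most $\zeta^{m\min(\ell/2,K)}$. Altogether,

$$\mathbb P(\Phi\Delta X=0)\le2\zeta^{m\ell/5}+\zeta^{mK}. \tag{9}$$

**4) All matrices in (R3).** The number of possibilities for one row or column of $\Delta$ is at most

$$N=\sum_{i\le2r}\binom Ri2^i\le p^{-2r}(1+2p)^R,$$

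so $\log N=O(\sqrt\lambda\log(1/p))$. There are at most $N^R$ matrices in total. A matrix of rank $\ell$ is determined by $\ell$ rows and $\ell$ columns that meet in a non-singular submatrix. Hence at most $(RN)^{2\ell}$ of them have rank $\ell$. By (9), condition (R3) fails for $a,a'$ with probability at most

$$2\sum_{\ell\ge1}\big(R^2N^2\zeta^{m/5}\big)^\ell+N^R\zeta^{mK}. \tag{10}$$

We have $\log(RN)=O(\sqrt\lambda\log n)$, whereas $m\log(1/\zeta)=\Theta(\sqrt\lambda\log^{3/2}n)$. The sum in (10) is therefore $e^{-\Omega(m)}$. For the last term, there are positive constants $C',c'$ depending only on $k$ such that

$$R\log N\le C'n\log(1/p),$$

$$mK\log(1/\zeta)\ge c'(\lambda\log n)^{(j+1)/2}\log n=c'\Lambda_k\,n\log(1/p).$$

With $C_k=\max\{1,(C'+1)/c'\}$, that term is at most $p^n$.

**5) Conclusion.** Each failure probability in steps 1, 2 and 4 is $e^{-\Omega(m)}$. Average over the cells, and sum over the at most $n^2$ pairs $a,a'$. The probability that $g$ is typical and one of these failures occurs is $o(1)$.

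Whp $g$ is typical by Lemma 3, and whp the slices of step 2 cover all its nodes by Lemma 4. Thus (R1)–(R3) hold whp, and Lemma 2 shows that order $k$ identifies $g$. ∎
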